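\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Rate of Hyperanalytic Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An image with edges is observed in white noise of level $\eps$ and estimated in a separable wavelet basis. Each coefficient is computed from $L$ linear measurements of the data, such as the coefficients of its Hilbert or Riesz transforms. The smallest attainable risk is determined, over all choices of the measurements and all rules for combining them. For images that are $C^\alpha$ away from $C^\alpha$ edges it equals
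\[
\max\{\eps L^{-1/2},\ \eps^{6/5}L^{-1/5},\ \eps^{2\alpha/(\alpha+1)}\}
\]
up to logarithmic factors, for every $L\ge1$ and $\alpha>1$. For $\alpha\le2$ the Riesz transforms of even order are shown to be optimal in this sense, and an explicit rule is given that takes the separable wavelet transform to the curvelet rate $\eps^{4/3}$. Smoother edges are treated with curved components. Lower bounds are also established after cycle spinning, and for arbitrary nonlinear processing followed by any bank of separable synthesis filters.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper determines how well an image with edges can be recovered in a separable wavelet basis, when the estimate of each coefficient may consult a given number of auxiliary coefficients. The thresholding of Donoho and Johnstone \cite{DJ} consults none. At noise level $\eps$ its risk for an image with an edge is of order $\eps$, apart from logarithms, and an oracle for the keep or kill decisions does not improve the exponent \cite{wedge}. Korostelev and Tsybakov \cite{KT} showed that the minimax risk for $C^\alpha$ edges has the smaller order $\eps^{2\alpha/(\alpha+1)}$.

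Two remedies have been pursued. The first is to change the decomposition. Wedgelets \cite{wedge} come within logarithms of the minimax rate for $\alpha\le2$, curvelets \cite{CD} for $\alpha=2$, and adaptively selected bandlet bases \cite{DLM} for all $\alpha$. The second is to retain the cheap decomposition and give the rule more to look at. It may be given neighbouring coefficients \cite{Cai}, a parent or another companion coefficient \cite{SS,Fryz}, or the coefficient of the Hilbert transform \cite{OW}. In the hyperanalytic denoising of Olhede \cite{Olhede} it is given the coefficients, at the same index, of two Riesz or three hypercomplex transforms of the image, called quadrature components. The result is then cycle spun \cite{Coif}.

Olhede presents the choice between the two remedies as a trade-off, and reports experiments in which hyperanalytic denoising is comparable with ridgelet and curvelet methods. Her risk calculations concern a single coefficient whose quadrature companions have stipulated means. They leave open which components are best, how many are needed, and whether the second remedy can ever match the first.

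We answer these questions at the level of rates. If each coefficient is an arbitrary function of $L$ arbitrary linear measurements, then the best maximal risk is, up to logarithms,
\begin{equation}\label{law}
\Phi_\alpha(\eps,L)=\max\left\{\frac{\eps}{L^{1/2}},\ \frac{\eps^{6/5}}{L^{1/5}},\ \eps^{2\alpha/(\alpha+1)}\right\}.
\end{equation}
Thus a bounded or logarithmic number of components never improves the wavelet exponent, whereas any positive power of $1/\eps$ does. The curvelet rate is reached at $L=\eps^{-2/3}$, and up to this point higher order Riesz transforms are as good as any other components. The middle term is the price of unknown curvature. It takes over exactly at the curvelet rate, beyond which halving the risk takes thirty-two times as many components instead of four.

The closest precursor known to us is due to Maleki, Narayan and Baraniuk \cite{MNB}. For binary images with a $C^2$ edge they show that anisotropic nonlocal means with about $\eps^{-2/3}$ orientations attains $\eps^{4/3}$ up to logarithms. They also obtain the upper bound $\eps^{1+\beta/2}$ when an oracle supplies the orientation to accuracy $\eps^\beta$, $\beta\le2/3$, which parallels the first term of (\ref{law}). Apart from the minimax bound, the lower bounds in that literature concern particular procedures, whereas ours hold for every choice of components and rule. That cycle spinning leaves the exponent of thresholding unchanged is seen in experiments, for example those of Cuvelle-Magar and Mallat \cite{CM}.

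Several tools are borrowed. Steering is due to Freeman and Adelson \cite{FA}, and its link with higher order Riesz transforms to Unser and Van De Ville \cite{UV}; see \cite{WCU} for decay estimates. Our curved components use the parabolic scaling of curvelets, and are analysed by a modulus of continuity as in optimal recovery \cite{OR}. The lower bounds use overlap counting in the manner of C\'ordoba \cite{Cord} and a Cram\'er--Rao bound of the type given by Cacoullos \cite{Cac}.

We define the images and the class of estimators (sections II-A and II-B), and construct two sets of components (sections II-C and II-D). We give the estimates (section III-A) and study components near an edge (section III-B). The law (\ref{law}) is then established (section III-C), and cycle spinning is treated (section III-D). Consequences are collected in section IV.

\section{Image Model}
\subsection{Image Structure}
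We observe
\[
Y(g)=\ip{q}{g}+\eps Z(g),\qquad g\in L^2(\R^2),
\]
where $Z$ is standard Gaussian white noise. This idealises an $N\times N$ image with noise of standard deviation proportional to $N\eps$, when the pixels are finer than every scale in use. The risk of an estimate is $\E\|\widehat q-q\|^2$, with the norm of $L^2(\R^2)$. We write $\Lambda=\log(1/\eps)$.

\begin{definition}[Images with Edges]
Let $\alpha>1$ and $0\le b\le1$. The class $\Q_\alpha(b)$ consists of the images
\[
q=\mu*\left(q_0+q_1\one\{\varrho>0\}\right).
\]
Here $q_0$, $q_1$ and $\varrho$ have norm at most $B$ in the H\"older space $C^\alpha(\R^2)$, and $q_0$, $q_1$ vanish outside $[-1,1]^2$. On the edge $\Gamma=\{\varrho=0\}$ we require $|\nabla\varrho|\ge1/B$. The blur $\mu$ is a probability measure on $\{|x|\le b\}$.
\end{definition}

Sharp edges correspond to $b=0$, and the contrast $q_1$ may vanish. The constant $B$ is fixed, and large enough for the class to contain the test images used below. We write $A\lesssim A'$ when $A\le CA'$ with $C$ depending only on $\alpha$, $B$ and the wavelet. We assume throughout that $\eps$ is smaller than a constant of the same kind.

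Let $\{\psi_\xi\}$ be a separable orthonormal wavelet basis whose factors are $C^3$ and compactly supported, with at least $\max\{8,\lceil\alpha\rceil\}$ vanishing moments. Daubechies wavelets of sufficient length qualify. The index $\xi$ records a level $h=2^{-j}\le1$, a tensor product type and a position $x_\xi\in h\Z^2$. Scaling functions are included at $h=1$. We retain only the $O(h^{-2})$ indices per level for which the support meets $[-2,2]^2$, and put $W_\xi^{(q)}=\ip{q}{\psi_\xi}$. Fix $\varpi\ge1$ so that the disc $S_\xi$ with centre $x_\xi$ and radius $\varpi h$ contains all points within distance $h$ of the support of $\psi_\xi$.

\begin{lemma}[Size of the Coefficients]\label{size}
Let $q\in\Q_\alpha(b)$ and fix a level $h$. For $D\ge0$, the number of indices with $\mathrm{dist}(x_\xi,\Gamma)\le Dh$ is $O((1+D)/h)$. If $h\ge b$ and $\Gamma$ misses $S_\xi$, then $|W_\xi^{(q)}|\lesssim h^{\alpha+1}$. At every level,
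\[
|W_\xi^{(q)}|\lesssim h,\qquad \sum_\xi|W_\xi^{(q)}|\lesssim1,\qquad \sum_\xi|W_\xi^{(q)}|^2\lesssim h.
\]
\end{lemma}
\begin{IEEEproof}See appendix A.\end{IEEEproof}

\subsection{Estimators Built from Components}
\begin{definition}[$L$-Component Estimator]
An $L$-component estimator is a finite sum
\begin{equation}\label{est}
\widehat q=\sum_\xi F_\xi\big(Y(g_{\xi,1}),\dots,Y(g_{\xi,L})\big)\,\psi_\xi,
\end{equation}
where the functions $g_{\xi,l}\in L^2(\R^2)$ and the measurable rules $F_\xi:\R^L\to\R$ are chosen before the data are seen. We denote by $R_\alpha(\eps,L,b)$ the infimum, over these estimators, of the maximal risk on $\Q_\alpha(b)$.
\end{definition}

If $g_{\xi,l}=\mathcal V_l^*\psi_\xi$ for filters $\mathcal V_l$, then $Y(g_{\xi,l})$ is the coefficient at $\xi$ of the $l$th filtered image, as in \cite{Olhede}. We count the image itself among the $L$ components. We impose no orthogonality, energy or localisation conditions on the $g_{\xi,l}$.

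\subsection{The Riesz Transforms of Even Order}
Let $\phi$ be the polar angle of the frequency $\omega$. The Riesz transforms have multipliers $-i\cos\phi$ and $-i\sin\phi$. The operators with multipliers $\cos2l\phi$ and $\sin2l\phi$ are polynomials in these two, and are the Riesz transforms of order $2l$. For an integer $m\ge1$ and an angle $\nu$, define the steered wavelet $\psi_{\xi,\nu}$ by
\begin{equation}\label{steer}
\widehat{\psi}_{\xi,\nu}(\omega)=w_m(\phi-\nu)\,\widehat\psi_\xi(\omega),\qquad
w_m(\phi)=\left(\frac{\sin m\phi}{m\sin\phi}\right)^{8}.
\end{equation}
The window satisfies $0\le w_m\le1=w_m(0)$, and is a trigonometric polynomial of degree $4(m-1)$ in $2\phi$. Hence the whole function $\nu\mapsto Y(\psi_{\xi,\nu})$ is determined by $8(m-1)+1$ numbers. These are the coefficients at $\xi$ of the observed image and of its Riesz transforms of orders $2,4,\dots,8(m-1)$.

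\begin{lemma}[Steered Wavelets]\label{needle}
Let $h<1$ and $\ell=mh$. Let $s$ and $t$ be the coordinates of $x-x_\xi$ along and perpendicular to the direction $\nu$. Then
\begin{equation}\label{decay}
|\psi_{\xi,\nu}(x)|\lesssim \ell^{-1}\left(1+|s|/h+|t|/\ell\right)^{-6}.
\end{equation}
Moreover $\|\psi_{\xi,\nu}\|^2\lesssim1/m$, and $\psi_{\xi,\nu}$ is orthogonal to affine functions. If $q_U$ is unidirectional, that is, a bounded function of $x_1\cos\nu_0+x_2\sin\nu_0$, then
\begin{equation}\label{uni}
\ip{q_U}{\psi_{\xi,\nu}}=w_m(\nu_0-\nu)\,\ip{q_U}{\psi_\xi}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See appendix A.\end{IEEEproof}

So for unidirectional structure the extreme value of the steered coefficient is exactly the separable wavelet coefficient, while the noise variance has been reduced by a factor of order $m$.

\subsection{Curved Components}
Let $\alpha>2$ and $\bar\alpha=\lceil\alpha\rceil-1$. Take a small length $r$ and an accuracy $\delta$ with $r^\alpha\le\delta\le h\le r/\varpi$, and put $d=\sqrt{\delta h}$. The construction uses two large constants $C_1$ and $C_2$, fixed in appendix A. It is carried out in each of three Cartesian frames $(t,y)$ centred at $x_\xi$, whose $y$-axes are $60^\circ$ apart.

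A \emph{curve} is a polynomial $p(t)$ of degree at most $\bar\alpha$, with coefficients in $\delta\Z\cap[-C_1,C_1]$ and with $|p(0)|\le C_1h$. A \emph{band} of thickness $T$ about $p$ is either of the sets
\[
\{t\in I,\ T\le\pm(y-p(t))\le2T\},\qquad C_2d\le T\le2h,
\]
where $I\subset[-r,r]$ is an interval of length at least $r/(2\bar\alpha^2)$.

We do not spend a component on each band, but assemble the bands from shared pieces. Divide $[-r,r]$ into $n=16\bar\alpha^2\lceil r/\sqrt d\,\rceil$ intervals $I_i$ of length $\ell_0=2r/n$, with left endpoints $t_i$. A \emph{tile} is a parallelogram
\[
\{t\in I_i,\ 0\le y-y_0-y_1(t-t_i)<d\},\qquad y_0\in d\Z,\quad y_1\in(d/\ell_0)\Z.
\]
It is aligned with $p$ if $y_1$ is $p'(t_i)$ rounded down to this grid. The \emph{core} of a band about $p$ is the union of the aligned tiles that it contains. For a core $A$, let $P_A$ be the orthogonal projection onto the functions $Q\one_A$, with $Q$ a polynomial in two variables of degree at most $\bar\alpha$.

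\begin{lemma}[Curved Components]\label{curved}
There are at most $\delta^{-C}$ cores, and the ranges of all the $P_A$ span a space of dimension $O(r/\delta+r^3/\delta^2)$. If $q,\tilde q\in\Q_\alpha(\delta)$ satisfy $\|P_A(q-\tilde q)\|\le3\sqrt{\delta r}$ for every core $A$, then
\[
|W_\xi^{(q)}-W_\xi^{(\tilde q)}|\le C_3\sqrt{\delta h}.
\]
\end{lemma}
\begin{IEEEproof}See appendix A.\end{IEEEproof}

\section{Estimation}
\subsection{Defining Estimates}
With $\lambda$ and $C_0\ge3$ large constants, set
\[
\sigma=\lambda\eps\sqrt\Lambda,\qquad \delta=C_0\Phi_\alpha(\sigma,L),\qquad r=\sigma^2/\delta.
\]
Here $\delta$ is the target risk, and $r$ is the length of edge over which a displacement by $\delta$ becomes detectable. The three terms of (\ref{law}) give respectively
\begin{equation}\label{budget}
r/\delta\le L/C_0^2,\qquad r^3/\delta^2\le L/C_0^5,\qquad r^\alpha\le\delta.
\end{equation}
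At the \emph{fine} levels $h<\delta$ we estimate by zero. The \emph{middle} levels are those with $\delta\le h\le r/\varpi$. At the remaining \emph{coarse} levels we soft threshold $Y(\psi_\xi)$ at $\sigma$. The middle levels are treated in one of two ways.

\begin{definition}[Riesz Estimate, $1<\alpha\le2$]
Put $m=\lceil(r/\delta)(\delta/h)^{4/5}\rceil$ and $\tau=\sigma/\sqrt m$, and let
\begin{equation}\label{rule}
\widehat W_\xi=\max_\nu\big(Y(\psi_{\xi,\nu})-\tau\big)_+-\max_\nu\big(-Y(\psi_{\xi,\nu})-\tau\big)_+.
\end{equation}
\end{definition}

\begin{definition}[Curved Estimate, $\alpha>2$]
In a fixed $L^2$-dense sequence in $\Q_\alpha(\delta)$, take the first $\tilde q$ such that $\|P_A(Y-\tilde q)\|\le2\sigma$ for all cores $A$ at $\xi$, or $\tilde q=0$ if there is none. Let $\widehat W_\xi$ be $W_\xi^{(\tilde q)}$, soft thresholded at $C_3\sqrt{\delta h}$.
\end{definition}

Finally each estimated coefficient is clipped to the range $O(h)$ given by Lemma \ref{size}. By (\ref{budget}) we have $8(m-1)<L$, and the dimension in Lemma \ref{curved} is at most $L$ when $C_0$ is large. Both are therefore $L$-component estimators. For $m=1$ the rule (\ref{rule}) is soft thresholding. For $m>1$ it differs from that of \cite{Olhede} in that the components supply the value of the estimate as well as the decision to keep it.

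\subsection{Components Near an Edge}
We first compare a curved edge with its tangent.

\begin{lemma}[Local Unidirectionality]\label{local}
Let $1<\alpha\le2$, $q\in\Q_\alpha(b)$ and $b\le h<1$. Suppose that $\ell=mh$ satisfies $\ell^\alpha\le4h$. For each $\xi$ at level $h$ there is a unidirectional image $q_U$, with $\ip{q_U}{\psi_\xi}=0$ unless $\Gamma$ meets $S_\xi$, such that the numbers
\[
\beta_\xi=\max\Big\{|\ip{q-q_U}{\psi_\xi}|,\ \sup_\nu|\ip{q-q_U}{\psi_{\xi,\nu}}|\Big\}
\]
satisfy $\sum_\xi\beta_\xi^2\lesssim\ell^{2\alpha}/h$.
\end{lemma}
\begin{IEEEproof}See appendix B.\end{IEEEproof}

Next we bound what any $L$ components can reveal about the position of an edge. In the lower bounds $\delta$ is a free parameter. Fix a smooth $\chi:\R\to[0,1]$ that vanishes outside $[-1,1]$ and equals one on $[-7/8,7/8]$. The test images are
\begin{equation}\label{test}
q_\gamma(t,y)=\chi(t)\chi(y)\one\{y<\gamma(t)\},
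\end{equation}
where now $(t,y)=(x_1,x_2)$. Let $\gamma(t)=a_0+a_1t+a_2t^2$, with $(a_0,a_1,a_2)$ uniform on $[-1/4,1/4]^3$. For $\delta\le1/8$, displacing the edge by $\delta$ changes the image by
\[
v_\gamma=q_{\gamma+\delta}-q_\gamma=\chi(t)\one\{0\le y-\gamma(t)<\delta\}.
\]
Let $\mathcal A_\xi$ be the event that the support of $v_\gamma$ meets $S_\xi$.

\begin{lemma}[Information in $L$ Components]\label{info}
Let $\eps^3\le\delta\le1/8$, and let $P$ be any orthogonal projection of rank at most $L$. Then $\Pr(\mathcal A_\xi)\lesssim h+\delta$, and
\[
\E_\gamma\big[\one_{\mathcal A_\xi}\|Pv_\gamma\|^2\big]\lesssim(h+\delta)\Psi,\qquad
\Psi=\min\{\delta^2L\Lambda,\ \delta^{5/3}(L\Lambda)^{1/3}\}.
\]
The same holds if the basis is translated by any vector in $[-1,1]^2$.
\end{lemma}
\begin{IEEEproof}See appendix B.\end{IEEEproof}

The displacement typically goes unnoticed as long as $\Psi\ll\eps^2$. The two expressions in $\Psi$ thus produce the first two terms of (\ref{law}).

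\subsection{Risk Calculations}
\begin{theorem}[The Optimal Risk with $L$ Components]\label{main}
For all $\alpha>1$, $L\ge1$ and $0\le b\le\Phi_\alpha(\eps,L)$,
\[
\Phi_\alpha(\eps,L\Lambda)\ \lesssim\ R_\alpha(\eps,L,b)\ \lesssim\ \Lambda\,\Phi_\alpha(\eps\sqrt\Lambda,L).
\]
In particular $\Lambda^{-1/2}\lesssim R_\alpha(\eps,L,b)/\Phi_\alpha(\eps,L)\lesssim\Lambda^2$.
\end{theorem}

\begin{theorem}[The Risk of the Riesz Estimate]\label{riesz}
For $1<\alpha\le2$, $L\ge1$ and $0\le b\le\Phi_\alpha(\eps,L)$, the Riesz estimate satisfies
\[
\sup_{q\in\Q_\alpha(b)}\E\|\widehat q-q\|^2\lesssim\eps\sqrt{\Lambda/L}+(\eps^2\Lambda)^{\alpha/(\alpha+1)}.
\]
\end{theorem}
\begin{IEEEproof}For both theorems see appendix C.\end{IEEEproof}

Comparing the three terms of (\ref{law}) gives the following.

\begin{corollary}[Components Needed for the Minimax Rate]\label{count}
With $L=\lceil\eps^{-\kappa}\rceil$, the rate $\eps^{2\alpha/(\alpha+1)}$ can be attained to within a power of $\Lambda$ if and only if
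\[
\kappa\ge\frac{\max\{2\alpha-2,\ 4\alpha-6\}}{\alpha+1}.
\]
\end{corollary}

\subsection{Cycle Spinning}
A cycle spun estimator is an average $\widehat q=\int\widehat q_z\,\mu(dz)$. Here $\mu$ is a probability measure on $[-1,1]^2$, and $\widehat q_z$ is an $L$-component estimator in the basis translated by $z$. Theorem \ref{main} does not apply, since errors made at different shifts may cancel. We give two lower bounds. The first concerns rules whose output has the size of a true coefficient, as is the case after clipping.

\begin{theorem}[Cycle Spun Rules of Bounded Size]\label{spin}
Suppose that $\E F_\xi^2\le M^2h^2$ for all shifts, indices and images in $\Q_\alpha(0)$. Then the maximal risk of the cycle spun estimator on $\Q_\alpha(0)$ is at least $c\,\Lambda^{-3/2}\Phi_\alpha(\eps,L)$. Here $c>0$ and the upper limit on $\eps$ may also depend on $M$.
\end{theorem}
\begin{IEEEproof}See appendix D.\end{IEEEproof}

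The second bound places no limit on the size of the rule, and permits any separable synthesis. Consider
\begin{equation}\label{bank}
\widehat q=\sum_{k=1}^K\int F_k\big(z;\,Y(g_{k,1}(\cdot-z)),\dots,Y(g_{k,L}(\cdot-z))\big)\,s_k(\cdot-z)\,\mu_k(dz).
\end{equation}
The analysis filters $g_{k,l}\in L^2(\R^2)$ are arbitrary. The synthesis filters $s_k\in L^2(\R^2)$ have the form $s_{k,1}(x_1)s_{k,2}(x_2)$, and the $\mu_k$ are finite measures. To make the integral meaningful we assume $\int(\E F_k^2)^{1/2}d\mu_k<\infty$ for the images considered.

\begin{theorem}[Separable Filter Banks]\label{sep}
Let $\delta=\eps/\sqrt{KL\Lambda}$. Every estimator of the form (\ref{bank}) satisfies
\[
\sup_{q\in\Q_\alpha(\delta)}\E\|\widehat q-q\|^2\gtrsim\frac{\eps}{\sqrt{KL\Lambda}}.
\]
\end{theorem}
\begin{IEEEproof}See appendix D.\end{IEEEproof}

When the components are obtained by convolution, a cycle spun wavelet estimator with $J$ levels has the form (\ref{bank}) with $K=3J+1$, whatever the wavelet. The blur in Theorem \ref{sep} is within the range allowed by Theorem \ref{riesz}. Hence for $\alpha\le2$ and $J=O(\Lambda)$, no such estimator improves on the maximal risk of the Riesz estimate over $\Q_\alpha(\Phi_\alpha(\eps,L))$ by more than a power of $\Lambda$.

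\section{Examples}
The Riesz and hypercomplex rules of \cite{Olhede} have $L=3$ and $L=4$. Bivariate rules \cite{SS,Fryz} have $L=2$, and block rules of the type in \cite{Cai} have $L=O(\Lambda)$. When they are run in a separable basis with tuning constants fixed in advance, Theorem \ref{main} bounds their maximal risk below by $\eps^{1+o(1)}$. No other choice of filters or of shrinkage function, including one learned from training images, changes this.

Theorem \ref{sep} gives the same conclusion after cycle spinning, with slightly blurred edges admitted. It also covers local shrinkage in the dual-tree complex wavelet transform \cite{SBK}, whose inverse is a sum of separable transforms. More generally it covers any network with one layer of $L$ convolutions, arbitrary pointwise processing and $K$ separable output filters. To reach the curvelet rate such a network needs $KL\ge\eps^{-2/3+o(1)}$.

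Table \ref{tab} lists the numbers of components given by Corollary \ref{count}. For $\alpha=2$ and $L\ge\eps^{-2/3}$ the rule (\ref{rule}) has risk $O((\eps^2\Lambda)^{2/3})$, and its output is synthesised by an ordinary inverse wavelet transform.

\begin{table}[ht]
\centering
\caption{Components needed for the minimax rate, up to logarithms.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Smoothness $\alpha$ & $3/2$ & $2$ & $3$ & $4$ & $\to\infty$\\ \hline
Minimax risk & $\eps^{6/5}$ & $\eps^{4/3}$ & $\eps^{3/2}$ & $\eps^{8/5}$ & $\eps^{2}$\\
Components $L$ & $\eps^{-2/5}$ & $\eps^{-2/3}$ & $\eps^{-3/2}$ & $\eps^{-2}$ & $\eps^{-4}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
Better estimation of the coefficients can fully compensate for the poor compression of edges by separable wavelets, and (\ref{law}) gives the cost in components. Up to the curvelet rate it suffices to use Riesz transforms of higher order, together with the rule (\ref{rule}).

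We have not determined the exact powers of the logarithm. The estimates are tuned to the class, which excludes corners, and the curved estimate is not offered as a fast algorithm. For cycle spun rules of unrestricted size, our lower bound uses slightly blurred edges and does not include the middle term of (\ref{law}).

\appendix
\section*{A: Coefficients and Components}
\subsection*{Proof of Lemma \ref{size}}
By the implicit function theorem, the part of $\Gamma$ in a fixed disc is covered by $O(1)$ graphs of bounded length and slope. This gives the count when $Dh\le1$. Otherwise use the total count $O(h^{-2})$.

If $\Gamma$ misses $S_\xi$ and $b\le h$, then $q$ agrees on the support of $\psi_\xi$ with a function of bounded $C^\alpha$ norm, and the vanishing moments give $O(h^{\alpha+1})$. The bound $O(h)$ follows from $\|\psi_\xi\|_1\lesssim h$. For $b=0$ we obtain $\sum|W_\xi^{(q)}|\lesssim1+h^{\alpha-1}$. The same holds for translates, and hence for their average under $\mu$. The last bound is the product of the previous two.

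\subsection*{Proof of Lemma \ref{needle}}
By scaling take $h=1$ and $x_\xi=0$, and measure $\phi$ from $\nu$. Say that a periodic function $f$, depending on $m$, lies in $\mathcal S_p$ if $|f^{(i)}(\phi)|\le C_im^i(1+m|\sin\phi|)^{-p}$ for all $i$. The function $\sin m\phi/(m\sin\phi)$ lies in $\mathcal S_1$. Where $m|\sin\phi|\le1$ this holds because it is an average of exponentials of frequency less than $m$, and elsewhere it follows from the Leibniz rule. So $w_m\in\mathcal S_8$.

Use the coordinates $\omega'=|\omega|\cos\phi$ and $\omega''=m|\omega|\sin\phi$, in which
\[
\partial_{\omega'}=\cos\phi\,\partial_{|\omega|}-\frac{\sin\phi}{|\omega|}\partial_\phi,\qquad
\partial_{\omega''}=\frac{\sin\phi}{m}\partial_{|\omega|}+\frac{\cos\phi}{m|\omega|}\partial_\phi.
\]
Both operators map $|\omega|^{-i}\mathcal S_p$ into $|\omega|^{-i-1}\mathcal S_{p-1}$. The assumptions on the wavelet give $|\nabla^i\widehat\psi_\xi|\lesssim\min\{|\omega|^{8-i},|\omega|^{-3}\}$ for $i\le6$. Hence every derivative of $\widehat\psi_{\xi,\nu}$ in $(\omega',\omega'')$ of order at most six is bounded by a multiple of
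\[
(1+m|\sin\phi|)^{-2}\min\{|\omega|^2,|\omega|^{-3}\}.
\]
This has integral $O(1)$ against $d\omega'd\omega''=m|\omega|\,d|\omega|\,d\phi$. Since
\[
\psi_{\xi,\nu}(x)=\frac1{4\pi^2m}\int\widehat\psi_{\xi,\nu}\,e^{i(\omega's+\omega''t/m)}\,d\omega'd\omega'',
\]
integration by parts gives (\ref{decay}). The bound on the norm follows. The moments of order zero and one vanish because $\widehat\psi_{\xi,\nu}=O(|\omega|^8)$ at the origin.

Finally, integrate $\psi_{\xi,\nu}$ along the lines perpendicular to the direction $\nu_0$. The Fourier transform of the result is the restriction of $\widehat\psi_{\xi,\nu}$ to the line through the origin in direction $\nu_0$. On that line the multiplier in (\ref{steer}) equals the constant $w_m(\nu_0-\nu)$, as $w_m$ has period $\pi$. This proves (\ref{uni}).

\subsection*{Proof of Lemma \ref{curved}}
\emph{Counting.} Note that $\delta\le d\le h\le r$ and $d\lesssim\ell_0\lesssim\sqrt d$. Over each $I_i$ there are $O(\ell_0/d)$ possible slopes $y_1$, which makes $O(r/d)$ pairs $(i,y_1)$. For a tile in a core about $p$,
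\[
y_0=p(t_i)+O(h)=t_ip'(t_i)+O(h+r^2)=t_iy_1+O(h+r^2),
\]
where we used $rd/\ell_0\lesssim d+r\sqrt d\lesssim h+r^2$. The number of tiles that occur is therefore at most a multiple of
\[
\frac rd\cdot\frac{h+r^2}{d}=\frac r\delta+\frac{r^3}{\delta h}\le\frac r\delta+\frac{r^3}{\delta^2}.
\]
The polynomials on these tiles span a space containing the range of every $P_A$, which bounds the dimension. There are $O(\delta^{-\bar\alpha-1})$ curves. Given the curve, the sign, and the first and last $I_i$ contained in $I$, each tile belongs to the core for an interval of values of $T$. So there are at most $\delta^{-C}$ cores.

\emph{What one band controls.} On an aligned tile, $y-p(t)$ varies by $O(d+\ell_0^2)=O(d)$. The intervals $I_i\subset I$ cover at least half of $I$. Thus for large $C_2$ the core $A$ of a band has area $|A|\gtrsim rT$. Suppose that $q-\tilde q=Q^*+O(\delta)$ on the band, with $Q^*$ a polynomial of degree at most $\bar\alpha$. Then $\|Q^*\one_A\|\le3\sqrt{\delta r}+O(\delta|A|^{1/2})$, and so $|Q^*|\lesssim\sqrt{\delta/T}$ on half of $A$.

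We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $E$ is a subset of positive area of a planar convex body $V$, then $\sup_V|Q|\le(8|V|/|E|)^k\sup_E|Q|$ for polynomials $Q$ of degree $k$. In the variables $(t/r,(y-p(t))/T)$, the function $Q^*$ is a polynomial of bounded degree and $A$ has area bounded below. Hence, for any fixed $C$,
\begin{equation}\label{tube}
|Q^*|\lesssim\sqrt{\delta/T}\quad\text{on }\{|t|\le r,\ |y-p(t)|\le CT\}.
\end{equation}
When $T\gtrsim h$, such a tube contains $S_\xi$.

\emph{Local form of the images.} We may assume $h\ge8C_2d$, since otherwise Lemma \ref{size} gives the claim. An image whose edge misses $S_\xi$ has coefficient $O(h^{\alpha+1})=O(\delta)$. By symmetry we may therefore assume that the edge $\Gamma$ of $q$ meets $S_\xi$.

Let $\mathbb D$ be a disc of radius $O(r)$ about $x_\xi$ that contains the $\delta$-neighbourhoods of $S_\xi$ and of all bands. Suppose first that the edge $\tilde\Gamma$ of $\tilde q$ meets $\mathbb D$, and choose a tangent to each edge at a point of $\mathbb D$. One of the three frames has its $y$-axis at least $30^\circ$ from both tangents. As $r$ is small, in that frame both edges are $C^\alpha$ graphs over $t$ in a neighbourhood of $\mathbb D$, with norms bounded in terms of $\alpha$ and $B$.

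Let $p$ and $\tilde p$ be their Taylor polynomials at $t=0$, with coefficients rounded to $\delta\Z$. We fix $C_1$ so large that such a polynomial is a curve whenever its edge meets $S_\xi$. Since $r^\alpha\le\delta$ and the blur has radius at most $\delta$, on $S_\xi$ and on the bands we have
\[
q=Q_0+Q\one\{y<p(t)\}+O(\delta),\qquad
\tilde q=\tilde Q_0+\tilde Q\one\{y<\tilde p(t)\}+O(\delta),
\]
except within $O(\delta)$ of the respective graphs, where the error is $O(1)$. The four polynomials have degree at most $\bar\alpha$ and are bounded on $\mathbb D$. If $\tilde\Gamma$ misses $\mathbb D$, the same holds with $\tilde Q=0$ and $\tilde p=p$. We fix $C_2$ so large that the exceptional strips have half-width less than $C_2\delta$. By the vanishing moments,
\begin{equation}\label{reduce}
W_\xi^{(q)}=\ip{Q\one\{y<p\}}{\psi_\xi}+O(\delta),
\end{equation}
and likewise for $\tilde q$.

\emph{Comparison.} Let $\Delta=\max_{|t|\le r}|p-\tilde p|$. Suppose that $\Delta\ge8C_2d$. By Markov's inequality for derivatives of polynomials, $|p-\tilde p|\ge\Delta/2$ on an interval $I$ of length $r/(2\bar\alpha^2)$. Take $T=\min\{\Delta,h\}/8$. The two bands about $p$ over $I$ avoid the exceptional strips and lie on the same side of $\tilde p$. The polynomials that represent $q-\tilde q$ on them therefore differ by $Q$, and
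\begin{equation}\label{jump}
\text{(\ref{tube}) holds for $Q^*=Q$ and $T=\min\{\Delta,h\}/8$.}
\end{equation}

If $\Delta\ge h$, then (\ref{reduce}) and (\ref{jump}) give $|W_\xi^{(q)}|\lesssim h\sqrt{\delta/h}=d$. The same argument applies to $\tilde q$ if $\tilde\Gamma$ meets $S_\xi$, and otherwise its coefficient is $O(\delta)$.

If $\Delta<h$, use the two bands about $p$ with $T=2h$ and $I=[-r,r]$. One lies above both edges and the other below both, so (\ref{tube}) gives $|Q-\tilde Q|\lesssim\sqrt{\delta/h}$ on $S_\xi$. Now write
\[
Q\one\{y<p\}-\tilde Q\one\{y<\tilde p\}
=(Q-\tilde Q)\one\{y<\tilde p\}+Q\big(\one\{y<p\}-\one\{y<\tilde p\}\big).
\]
The first term has coefficient $O(d)$. The second occupies an area $O(h\Delta)$ of $S_\xi$, so its coefficient is $O(\Delta\sup|Q|)$, the supremum being over $|t|\le r$, $|y-p|\le\Delta$. This is $O(d)$ if $\Delta<8C_2d$. Otherwise it is $O(\sqrt{\delta\Delta})=O(d)$ by (\ref{jump}).

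\section*{B: Components Near an Edge}
\subsection*{Proof of Lemma \ref{local}}
Averaging $\psi_{\xi,\nu}$ over translations of length at most $h$ preserves (\ref{decay}) and the vanishing moments. We may thus move the blur onto $\psi_{\xi,\nu}$, argue for the unblurred image, and blur $q_U$ at the end.

Place the origin at $x_\xi$. Let $x_*$ be a nearest point of $\Gamma$, with $|x_*|=Dh$. If necessary replace $(q_0,q_1,\varrho)$ by $(q_0+q_1,-q_1,-\varrho)$, so that $\varrho(0)\le0$. Put
\[
H=\{x:\nabla\varrho(x_*)\cdot(x-x_*)>0\},\qquad q_U=q_1(x_*)\one_H.
\]
On both $H$ and $\{\varrho>0\}$ we have $|x|\ge Dh$, and hence $|x-x_*|\le2|x|$. In particular, even after blurring, $q_U$ vanishes on the support of $\psi_\xi$ when $D>\varpi$. Write
\[
q-q_U=q_0+\big(q_1-q_1(x_*)\big)\one_H+q_1\big(\one\{\varrho>0\}-\one_H\big).
\]
If $\Gamma$ is empty, we take $q_U=0$ and only the first term is present.

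By the vanishing moments and (\ref{decay}), the first term contributes at most a multiple of $\int|x|^\alpha|\psi_{\xi,\nu}|\lesssim h\ell^\alpha$. The second contributes at most a multiple of
\[
\int_{|x|\ge Dh}|x|\,|\psi_{\xi,\nu}|\lesssim h\ell\,(1+D/m)^{-3}.
\]

By Taylor's theorem for $\varrho$, the third term is supported on a set $E$ whose points lie within $O(|x|^\alpha)$ of the line $\partial H$. For dyadic $N\ge1$ consider the rectangle $\{|s|\le Nh,\ |t|\le N\ell\}$. Inside it, $E$ lies within a distance $\eta=C(N\ell)^\alpha\lesssim N^2h$ of $\partial H$. Every chord of the rectangle has length $O(N\ell)$.

Suppose $Dh\ge2\eta$. A chord parallel to $\partial H$ that meets $E$ is then the base of a triangle with apex at the origin and height at least $Dh/2$. This triangle lies in the rectangle, so the chord has length $O(N^2\ell/D)$. If instead $Dh<2\eta$, then $1+D\lesssim N^2$. In both cases the chords have length $O(N^3\ell/(1+D))$, and so the part of $E$ in the rectangle has area $O(N^5\ell^{\alpha+1}/(1+D))$. We multiply by the bound $\ell^{-1}N^{-6}$ from (\ref{decay}) and sum over $N$. Altogether,
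\[
\beta_\xi\lesssim h\ell^\alpha+h\ell\,(1+D/m)^{-3}+\frac{\ell^\alpha}{1+D}.
\]
This covers $\psi_\xi$ too, since that is the case $m=1$ and each term increases with $m$. The count in Lemma \ref{size} now gives
\[
\sum_\xi\beta_\xi^2\lesssim\ell^{2\alpha}+\ell^3+\ell^{2\alpha}/h.
\]
Since $h\le\ell\lesssim1$ and $\alpha\le2$, we have $\ell^3\le\ell^4/h\lesssim\ell^{2\alpha}/h$, and the lemma follows.

\subsection*{Proof of Lemma \ref{info}}
Move the origin to the centre of $S_\xi$ and expand $\gamma$ about it. The new coefficients, again written $(a_0,a_1,a_2)$, have a bounded density on a bounded set. The event $\mathcal A_\xi$ forces $|a_0|\lesssim h+\delta$. It therefore suffices to prove that, for each fixed $a_0$,
\[
\iint\|Pv_\gamma\|^2\,da_1\,da_2\lesssim\Psi,
\]
the integral being over a fixed square.

\emph{Unknown direction.} For $g\in L^2$ the Cauchy--Schwarz inequality gives
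\[
\ip{g}{v_\gamma}^2\le\int\frac{v_\gamma}{|t|+\delta}\ \int g^2v_\gamma\,(|t|+\delta).
\]
The first factor is $O(\delta\Lambda)$. At each point $(t,y)$ we have $\int v_\gamma\,da_1\lesssim\delta/(|t|+\delta)$. Hence $\int\ip{g}{v_\gamma}^2da_1\lesssim\delta^2\Lambda\|g\|^2$. Summing over an orthonormal basis of the range of $P$ gives the bound $\delta^2L\Lambda$.

\emph{Unknown curvature.} For $r>0$ put $u_\gamma=v_\gamma\one\{|t|>r\}$, so that $\|v_\gamma-u_\gamma\|^2\le2\delta r$. Let $\Sigma=\iint u_\gamma\otimes u_\gamma\,da_1da_2$. Then
\[
\iint\|Pu_\gamma\|^2\,da_1da_2=\mathrm{tr}(P\Sigma)\le\sqrt L\,\|\Sigma\|_{HS},
\]
and $\|\Sigma\|_{HS}^2$ is the integral of $\ip{u_\gamma}{u_{\tilde\gamma}}^2$ over pairs of parabolas. Write $\gamma-\tilde\gamma=t(c_1+c_2t)$. Then $\ip{u_\gamma}{u_{\tilde\gamma}}\le\delta\sum_\rho m_\rho$, where $\rho=r,2r,4r,\dots$ runs up to $O(1)$ and
\[
m_\rho(c_1,c_2)=\big|\{t:\ \rho<|t|\le2\rho,\ |c_1+c_2t|\le\delta/\rho\}\big|.
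\]
We have $\int m_\rho\,dc_1\le4\delta$ and $m_\rho\le2\min\{\rho,\delta/(\rho|c_2|)\}$. Over a bounded range of $c_2$, it follows that
\[
\iint m_\rho^2\,dc_1dc_2\lesssim\delta\int\min\Big\{\rho,\frac{\delta}{\rho|c_2|}\Big\}dc_2\lesssim\frac{\delta^2\Lambda}{\rho}.
\]
Minkowski's inequality gives $\|\Sigma\|_{HS}\lesssim\delta^2\sqrt{\Lambda/r}$. Thus
\[
\iint\|Pv_\gamma\|^2\,da_1da_2\lesssim\delta r+\delta^2\sqrt{L\Lambda/r},
\]
and the choice $r=(\delta^2L\Lambda)^{1/3}$ gives the bound $\delta^{5/3}(L\Lambda)^{1/3}$.

\section*{C: Risk Calculations}
\subsection*{Proof of Theorem \ref{riesz} and of the Upper Bound in Theorem \ref{main}}
Let $\sigma$, $\delta$ and $r$ be as in section III-A. Then $b\le\delta$, $\delta\ge\eps^2$, and $r\le\sigma^{2/(\alpha+1)}$ is small. Consider the event that $\eps|Z(\psi_\xi)|\le\sigma$ at all coarse levels and that, at all middle levels,
\[
\sup_\nu\eps|Z(\psi_{\xi,\nu})|\le\tau\quad(\alpha\le2),\qquad
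\max_A\eps\|P_AZ\|\le\sigma\quad(\alpha>2).
\]
By Bernstein's inequality for trigonometric polynomials, the supremum over $\nu$ is at most twice the maximum over $O(m)$ equally spaced angles. Also $\|\psi_{\xi,\nu}\|^2\lesssim1/m$, and each $P_A$ has bounded rank. A union bound over $\eps^{-O(1)}$ Gaussian variables shows that the event has probability at least $1-\eps^3$ when $\lambda$ is large. Clipping bounds the loss by $O(\Lambda)$, so the complement adds $O(\eps^3\Lambda)=O(\delta)$ to the risk. We now work on the event.

The fine levels cost $O(\delta)$ by Lemma \ref{size}. If a number within $\sigma$ of $W$ is soft thresholded at $\sigma$, the result is within $\min\{|W|,2\sigma\}$ of $W$. So the coarse levels cost at most a multiple of
\[
\sum_{h>r/\varpi}\left(\frac{\sigma^2}h+\min\Big\{h^{2\alpha},\frac{\sigma^2}{h^2}\Big\}\right)
\lesssim\frac{\sigma^2}r+\sigma^{2\alpha/(\alpha+1)}\lesssim\delta.
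\]

Let $\alpha\le2$ and consider a middle level. As $(r/\delta)(\delta/h)^{4/5}\ge r/h\ge1$, the length $\ell=mh$ lies between $r(h/\delta)^{1/5}$ and twice this. By (\ref{budget}), $\ell^\alpha\le4\delta(h/\delta)^{2/5}\le4h$, so Lemma \ref{local} applies.

Put $W^U=\ip{q_U}{\psi_\xi}$ and suppose, by symmetry, that $W^U\ge0$. By (\ref{uni}), $Y(\psi_{\xi,\nu})$ is within $\beta_\xi+\tau$ of $w_m(\nu_0-\nu)W^U$ for every $\nu$. The first maximum in (\ref{rule}) thus lies between $(W^U-\beta_\xi-2\tau)_+$ and $W^U+\beta_\xi$. The second lies between $0$ and $\beta_\xi$. Therefore
\[
|\widehat W_\xi-W_\xi^{(q)}|\le\min\{|W^U|,2\tau\}+3\beta_\xi.
\]
Only $O(1/h)$ indices have $W^U\ne0$, so the level costs at most a multiple of
\[
\frac{\tau^2+\ell^{2\alpha}}h=\frac{\sigma^2}\ell+\frac{\ell^{2\alpha}}h\lesssim\delta\,(\delta/h)^{1/5}.
\]
The sum over levels is $O(\delta)$. The middle term of (\ref{law}) equals $(\eps L^{-1/2})^{2/5}(\eps^{4/3})^{3/5}$, so for $\alpha\le2$ it never exceeds the larger of the other two. This proves Theorem \ref{riesz}, and the upper bound in Theorem \ref{main} for $\alpha\le2$.

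Let $\alpha>2$. By density the image $\tilde q$ exists, and $\|P_A(q-\tilde q)\|\le3\sigma=3\sqrt{\delta r}$ for all cores. Lemma \ref{curved} and soft thresholding give
\[
|\widehat W_\xi-W_\xi^{(q)}|\le\min\{|W_\xi^{(q)}|,\ 2C_3\sqrt{\delta h}\}.
\]
By Lemma \ref{size} each middle level costs $O(\delta+h^{2\alpha})=O(\delta)$. There are $O(\Lambda)$ such levels, which completes the upper bound.

\subsection*{Proof of the Lower Bound in Theorem \ref{main}}
The third term is the minimax bound of \cite{KT}, and holds for all estimators. To see it in our class, put $\ell=\eps^{2/(\alpha+1)}$. Let $\gamma$ in (\ref{test}) be the sum of any subset of $\lfloor1/\ell\rfloor$ disjoint smooth bumps in $[-1/2,1/2]$, each of width $\ell$ and height $\ell^\alpha$. The bumps change the image by orthogonal functions with squared norm of order $\ell^{\alpha+1}=\eps^2$. Assouad's lemma \cite{Tsy} then gives a risk of order at least $\eps^2/\ell=\eps^{2\alpha/(\alpha+1)}$.

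For the other two terms we may assume $L\le\eps^{-4}$, since otherwise they are below $\eps^2$. Let $R$ be the maximal risk of (\ref{est}) on $\Q_\alpha(0)$. Let $P_\xi$ be the projection onto the span of $g_{\xi,1},\dots,g_{\xi,L}$.

If $\|P_\xi v_\gamma\|\le\eps$, then the laws of the arguments of $F_\xi$ under $q_\gamma$ and $q_{\gamma+\delta}$ are within $1/2$ in total variation. The two mean square errors at $\xi$ then add up to at least $\ip{v_\gamma}{\psi_\xi}^2/4$. Hence for any set $\Xi$ of indices,
\begin{equation}\label{twopoint}
8R\ge\sum_{\xi\in\Xi}\E_\gamma\left[\ip{v_\gamma}{\psi_\xi}^2\left(1-\frac{\|P_\xi v_\gamma\|^2}{\eps^2}\right)\right].
\end{equation}

We have $\|v_\gamma\|^2=\delta\|\chi\|^2$, and
\begin{equation}\label{vcoef}
|\ip{v_\gamma}{\psi_\xi}|\lesssim\min\{h,\delta\}\,\one_{\mathcal A_\xi}.
\end{equation}
A level $h\ge\delta$ thus carries energy $O(\delta^2/h)$, and by Lemma \ref{size} every level carries $O(h)$. For a large constant $C$, the set $\Xi$ of indices with $\delta/C\le h\le C\delta$ therefore carries at least half of $\|v_\gamma\|^2$. It has $O(\delta^{-2})$ elements. By (\ref{twopoint}), (\ref{vcoef}) and Lemma \ref{info},
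\[
8R\ge\tfrac12\delta\|\chi\|^2-C'\delta\Psi/\eps^2.
\]
Take
\[
\delta=c\max\{\eps(L\Lambda)^{-1/2},\ \eps^{6/5}(L\Lambda)^{-1/5}\}
\]
with $c$ a small constant. Then $\delta\ge\eps^3$ and $\Psi\le c^{5/3}\eps^2$, so $R\gtrsim\delta$.

\section*{D: Cycle Spinning}
\subsection*{Proof of Theorem \ref{spin}}
Constants may now depend on $M$. The third term of (\ref{law}) bounds the risk of every estimator, so we may again assume $L\le\eps^{-4}$. Put
\[
\delta=c\,\Lambda^{-3/2}\max\{\eps L^{-1/2},\ \eps^{6/5}L^{-1/5}\},
\]
so that $\delta\ge\eps^3$ and $\Psi\le c^{5/3}\eps^2/\Lambda^2$. Let $\E_0$ and $\E_1$ denote expectation under $q_\gamma$ and $q_{\gamma+\delta}$. If the maximal risk $R$ were at most $\delta\|\chi\|^2/16$, then for every $\gamma$ we would have
\begin{equation}\label{move}
\ip{\E_1\widehat q-\E_0\widehat q}{v_\gamma}\ge\|v_\gamma\|^2-2\sqrt R\,\|v_\gamma\|\ge\delta\|\chi\|^2/2.
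\end{equation}

The left side is the average over shifts of $\sum_\xi(\E_1F_\xi-\E_0F_\xi)\ip{v_\gamma}{\psi_\xi}$, with $\psi_\xi$ shifted. Let $p_0$ and $p_1$ be the two Gaussian densities of $P_\xi Y$. Then $\|\sqrt{p_1}-\sqrt{p_0}\|\le\|P_\xi v_\gamma\|/(2\eps)$, and the Cauchy--Schwarz inequality gives
\[
|\E_1F_\xi-\E_0F_\xi|\le Mh\min\{2,\ \|P_\xi v_\gamma\|/\eps\}.
\]
By Lemma \ref{size} the levels $h<\delta/\Lambda$ contribute $O(\delta/\Lambda)$ in total. Lemma \ref{info} and the Cauchy--Schwarz inequality give $\E_\gamma[\one_{\mathcal A_\xi}\|P_\xi v_\gamma\|]\lesssim(h+\delta)\sqrt\Psi$. By (\ref{vcoef}), each of the $O(\Lambda)$ other levels contributes, on average over $\gamma$, at most a multiple of
\[
h^{-2}\cdot h\min\{h,\delta\}\,(h+\delta)\sqrt\Psi/\eps\ \le\ 2\delta\sqrt\Psi/\eps.
\]
The mean of the left side of (\ref{move}) is thus $O(\delta/\Lambda+c^{5/6}\delta)$. For small $c$ and $\eps$ this contradicts (\ref{move}).

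\subsection*{Proof of Theorem \ref{sep}}
We may assume $\delta\ge\eps^2$, since otherwise the minimax bound suffices. Let $R$ be the maximal risk. We may also assume $R\le\delta\|\chi\|^2/64$.

\emph{A path of images.} Fix a slope $\theta\in[1/8,1/4]$. For $0\le a\le\delta$, let $q^a$ be the image (\ref{test}) with $\gamma(t)=a+\theta t$, blurred by the uniform distribution on $\{0\}\times[0,\delta]$. Then $q^a\in\Q_\alpha(\delta)$. The path is continuously differentiable in $L^2$, with
\[
\partial_aq^a=v_a/\delta,\qquad v_a=\chi(t)\one\{0\le y-a-\theta t<\delta\}.
\]
Hence $\ip{q^\delta-q^0}{v_0}=\delta\|\chi\|^2/2$. Writing $\E_a$ for expectation under $q^a$, the assumption on $R$ gives $\ip{\E_\delta\widehat q-\E_0\widehat q}{v_0}\gtrsim\delta$.

Define the operator $J_ag=\eps^{-1}\E_a[\widehat q\,Z(g)]$. Bessel's inequality, applied to the orthonormal variables $Z(g)$ as $g$ runs through a basis, gives $\|J_a\|_{HS}^2\le R/\eps^2$. The likelihood ratio for a change $u$ in the image is $1+Z(u)/\eps+o(\|u\|)$ in mean square. So $\ip{\E_a\widehat q}{v_0}$ has the bounded derivative $\ip{J_av_a}{v_0}/\delta$, and
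\begin{equation}\label{cr}
\delta\lesssim\frac1\delta\int_0^\delta\ip{J_a}{v_0\otimes v_a}_{HS}\,da.
\end{equation}

\emph{The form of $J_a$.} For each $k$ we may take the $g_{k,l}$ to be orthonormal. If $g$ is orthogonal to all the $g_{k,l}(\cdot-z)$, then $Z(g)$ is independent of $F_k(z;\cdot)$. It follows that $J_a$ has the kernel
\[
\sum_{k,l}\int A_{k,l}(z)\,s_k(x-z)\,g_{k,l}(x'-z)\,\mu_k(dz),
\]
where $A_{k,l}(z)=\eps^{-1}\E_a[F_k\,Z(g_{k,l}(\cdot-z))]$ is $\mu_k$-integrable. Its Fourier transform against $e^{-i\omega\cdot x+i\eta\cdot x'}$ is
\[
\sum_{k,l}\widehat s_{k,1}(\omega_1)\,\widehat s_{k,2}(\omega_2)\,\overline{\widehat g_{k,l}(\eta)}\;\widehat{A_{k,l}\mu_k}(\omega-\eta).
\]
Put $\zeta=\omega_2-\eta_2$. Hold $(\omega_1,\eta_1,\zeta)$ fixed and regard this expression as a function of $\eta_2$. It lies in
\[
V_{\eta_1,\zeta}=\mathrm{span}_{k,l}\left\{\widehat s_{k,2}(\eta_2+\zeta)\,\overline{\widehat g_{k,l}(\eta_1,\eta_2)}\right\}.
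\]
For almost all $(\eta_1,\zeta)$ this is a subspace of $L^2(d\eta_2)$ of dimension at most $KL$. It does not depend on $a$ or $\theta$. By separability it does not depend on $\omega_1$ either.

Let $\Pi$ be the orthogonal projection on kernels that projects each such function of $\eta_2$ onto $V_{\eta_1,\zeta}$. Then $\Pi J_a=J_a$, and (\ref{cr}) gives
\begin{equation}\label{cr2}
\delta^2\lesssim\frac R{\eps^2}\cdot\frac1\delta\int_0^\delta\|\Pi(v_0\otimes v_a)\|_{HS}^2\,da.
\end{equation}

\emph{Averaging over the slope.} We claim that, uniformly in $a$,
\begin{equation}\label{proj}
\int_{1/8}^{1/4}\|\Pi(v_0\otimes v_a)\|_{HS}^2\,d\theta\lesssim KL\,\delta^3\Lambda.
\end{equation}
Since $KL\delta^2\Lambda=\eps^2$, (\ref{cr2}) and (\ref{proj}) give $\delta^2\lesssim R\delta$, which is the theorem.

To prove the claim put $U(s)=\delta/(1+\delta|s|)$, so that $|\widehat v_a(\eta)|\lesssim|\widehat\chi(\eta_1+\theta\eta_2)|\,U(\eta_2)$. Choose orthonormal bases $\{e_i\}$ of the spaces $V_{\eta_1,\zeta}$ measurably, by the Gram--Schmidt process. As $e_i$ does not depend on $\omega_1$, Minkowski's inequality in $L^2(d\omega_1)$ gives
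\[
\|\Pi(v_0\otimes v_a)\|_{HS}^2\lesssim\sum_i\iint N_i^2\,d\eta_1d\zeta,\qquad
N_i=\int|e_i(\eta_2)|\,U(\eta_2+\zeta)\,U(\eta_2)\,|\widehat\chi(\eta_1+\theta\eta_2)|\,d\eta_2.
\]
By the Cauchy--Schwarz inequality $N_i^2\le N_i'N''$, where
\[
N_i'=\int|e_i|^2(1+|\eta_2|)\,|\widehat\chi(\eta_1+\theta\eta_2)|\,d\eta_2,\qquad
N''=\int\frac{U(\eta_2+\zeta)^2U(\eta_2)^2}{1+|\eta_2|}\,|\widehat\chi(\eta_1+\theta\eta_2)|\,d\eta_2.
\]
Since $\int|\widehat\chi(\eta_1+\theta\eta_2)|\,d\theta\lesssim(1+|\eta_2|)^{-1}$, we have $\int N_i'\,d\theta\lesssim1$.

Shifting the argument of $U$ or of $1+|\cdot|$ by $s$ changes the value by a factor of at most $1+|s|$. The rapid decay of $\widehat\chi$ therefore lets us evaluate these factors at $\eta_2=-\eta_1/\theta$, and
\[
N''\lesssim\frac{U(\zeta-\eta_1/\theta)^2\,U(\eta_1)^2}{1+|\eta_1|}.
\]
As $\theta$ varies, $\eta_1/\theta$ covers an interval of length $4|\eta_1|$. Hence $\int\sup_\theta U(\zeta-\eta_1/\theta)^2d\zeta\lesssim\delta(1+\delta|\eta_1|)$. The left side of (\ref{proj}) is thus at most a multiple of
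\[
KL\,\delta^3\int\frac{d\eta_1}{(1+\delta|\eta_1|)(1+|\eta_1|)}\lesssim KL\,\delta^3\Lambda,
\]
as claimed.

\end{document}
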